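# Personalized Pricing without Disparate Impact or Disparate Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist who knows each consumer's value must offer protected groups exactly the same distribution of prices, and must also treat consumers with equal values alike. We solve this problem for two groups with a smooth, strictly increasing likelihood ratio. If cost is below the value at which the groups' densities cross, the optimal outcome is unique. Low values are excluded, intermediate values are fully extracted, and some high values receive a discounted price that falls with their value. Per consumer, the high-value group keeps more surplus and bears less deadweight loss. Adding noise to group membership leaves the optimal rule unchanged, so the seller's loss need not vanish as the groups become alike.

We also study many groups, assuming a smooth positive density on a bounded interval and a unique, interior, nondegenerate monopoly price. Suppose $m$ binary characteristics are jointly protected, are independent given value, and have propensities affine in one smooth increasing index. Then the seller's gain over uniform pricing is asymptotic to $C/m$, with $C$ explicit. Across all characteristics with $k$ groups, the smallest gain is of order $1/k^2$.

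## 1 Introduction

**Motivation.** Anti-discrimination law objects to two things. *Disparate treatment* occurs when comparable members of different groups are treated differently. *Disparate impact* occurs when a practice falls unequally on the groups as a whole.

Strack and Yang (2025) find the most profitable personalized prices that have no disparate impact. Their rule achieves this through disparate treatment: on an interval of values, a member of one group pays less than a member of the other with the same value and cost. What would a seller do if it were held to both standards?

A ban on using group membership as an input can be evaded with proxies. We therefore impose equal treatment on the prices themselves, requiring their distribution given value and cost to be the same in every group. Alone, this costs the seller nothing, because perfect price discrimination satisfies it. The ban on disparate impact alone costs little when the groups are similar. Together, the two bans can be costly however similar the groups are.

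**Results.** Our main result, Theorem 1, characterizes the optimal rule for two groups with a smooth increasing likelihood ratio. Let $v^\star$ be the value at which their densities cross. If cost is at least $v^\star$, the seller still extracts all gains from trade. Otherwise there is a unique optimal outcome, with three parts:

- Consumers below a cutoff $\kappa<v^\star$ are excluded.
- Consumers between $\kappa$ and $v^\star$ pay their values.
- Some consumers above $v^\star$ receive a price between $\kappa$ and $v^\star$, and this price *decreases* with their value. The rest pay their values.

Under a regularity condition, which covers exponential values, the rule has a closed form up to two cutoffs (Proposition 1). If the share of the high-value group is convex in value above $v^\star$, the consumers with the highest values pay the lowest prices in the market.

When cost is below $v^\star$, welfare differs in three ways from welfare under the impact ban alone. First, there is always inefficient exclusion, even if every value far exceeds cost. Second, the high-value group always keeps more surplus and bears less deadweight loss per consumer (Proposition 2), whereas Strack and Yang find that either group can gain more. Third, the outcome is unchanged when group membership is diluted with noise (Proposition 3). In an example with uniform values, 29% of consumers are excluded and the seller loses 14% of the gains from trade, however slight the difference between the groups.

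We then ask how much personalization survives when many groups are protected. Here values are bounded, the density is continuous and positive, and the monopoly price is unique and interior. Theorem 2 considers $m$ conditionally independent characteristics driven by a common smooth index. It shows that prices converge to the monopoly price, and finds the exact constant in the seller's remaining gain, which is of order $1/m$. Under a second-order condition, Theorem 3 shows that any $k$ groups leave the seller a gain of order at least $1/k^2$, and that this order is attained.

**Related Literature.** The environment, the non-discrimination constraint, and the idea of pricing to matched pairs come from Strack and Yang (2025), who build on the segmentation approach of Bergemann, Brooks and Morris (2015). Kallus and Zhou (2021) derive attribute-blind prices under linear demand, with a constraint on *mean* prices.

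In algorithmic fairness, our two requirements are called independence and separation. For a binary target correlated with group membership, only uninformative scores satisfy both (Barocas, Hardt and Narayanan 2023). Values are not binary, so our problem is nontrivial.

The closest work on our constraint concerns regression. Chzhen and Schreuder (2020) express blind parity through the positive and negative parts of the difference between two group distributions, as we do in Section 3.1. Divol and Gaucher (2024) use this to reduce least-squares regression to a transport barycenter problem, which has no explicit solution in general. They also show that blind parity disturbs rankings within groups. The same constraint appears as *perfect privacy* in Rassouli and Gündüz (2017). For finite state spaces, they observe that it depends only on a null space, which is the idea behind Proposition 3. To our knowledge, neither the pricing solution nor the many-group rates have been derived before.

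Our verification argument attaches a multiplier to each price, as Kolotilin, Corrao and Wolitzky (2023) do for actions in persuasion problems. They also obtain negative assortative patterns, but assume smooth payoffs that increase in the action. The many-group results use theorems of Vaaler (1985) and Hobby and Rice (1965).

Section 2 presents the model, Section 3 the optimal rule, and Section 4 its welfare effects. Section 5 treats many groups, Section 6 outlines the proofs, and Section 7 concludes. Full proofs are in the Appendix.

## 2 Model

**Consumer Types.** There is a unit mass of consumers with unit demand. Each has a value $v$, a protected characteristic $\theta\in\{l,h\}$, and an independent uniform index $r\in[0,1]$ that the seller can use to randomize. Both legal requirements apply among consumers who are equally costly to serve. We therefore fix one cost level $c\ge0$ throughout.

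**Distribution of Consumer Types.** Let $\alpha=\mathbb P[\theta=h]\in(0,1)$. Values in group $\theta$ have distribution $F_\theta$ with finite mean. Its density $f_\theta$ is continuous and positive on the common support $(\underline v,\overline v)$, where $0\le\underline v<\overline v\le\infty$. We assume that $f_h/f_l$ has a continuous, strictly positive derivative.

Let $F$ and $f$ be the population distribution and density, and define
$$s(v):=\frac{f_h(v)-f_l(v)}{f(v)},\qquad \Delta(v):=F_l(v)-F_h(v).$$
The function $s$ is bounded, satisfies $s'>0$, and vanishes at a unique interior point $v^\star$. We extend it to $\underline v$ and $\overline v$ by limits. It is a rescaling of the *propensity*
$$\eta(v):=\mathbb P[\theta=h\mid v]=\alpha+\alpha(1-\alpha)s(v).$$
Since $\Delta'=-sf$, the function $\Delta$ rises from zero to a peak at $v^\star$ and then falls back to zero. Write $\underline\Delta^{-1}$ for the inverse of its restriction to $[\underline v,v^\star]$, and let $I:=(v^\star,\overline v)$.

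**Pricing Rules.** A pricing rule is a measurable function $p(v,\theta,r)\ge0$. It earns $\Pi(p):=\mathbb E[(p-c)\mathbf 1\{v\ge p\}]$.

**Definition 1.** A pricing rule is *non-discriminatory* if $p$ is independent of $\theta$. It is *blind* if $p$ is independent of $\theta$ conditional on $v$. It is *compliant* if it is both.

The first condition is that of Strack and Yang. Every constant price is compliant.

**Consumer Surplus and Welfare Loss.** For each group, let
$$CS(\theta;p):=\mathbb E[(v-p)^+\mid\theta],\qquad WL(\theta;p):=\mathbb E[(v-c)^+\mathbf 1\{p>v\}\mid\theta].$$

## 3 Optimal Compliant Pricing

### 3.1 Compliant Pricing as a Matching Problem

**Lemma 1.** *A blind rule is compliant if and only if $\mathbb E[s(v)\mid p]=0$.*

Any price offered to consumers below $v^\star$ must therefore also be offered to consumers above $v^\star$. A mass $1/|s(x)|$ of consumers with value $x<v^\star$ is offset by a mass $1/s(y)$ with value $y>v^\star$.

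Facing such a pool, with $x\ge c$, the seller either charges $y$ and excludes the low value, or charges $x$ and leaves a rent to the high value. Relative to full extraction, it loses
$$\min\left\{\frac{x-c}{|s(x)|},\ \frac{y-x}{s(y)}\right\}.$$
In effect, the seller matches $(f_l-f_h)^+$ to $(f_h-f_l)^+$ at this cost.

Under the impact ban alone, the overlap $\min\{f_l,f_h\}$ can be separated out and fully extracted. A blind seller cannot separate it, which is why $s$ appears in the denominators.

### 3.2 Profit-Maximizing Pricing Rules

A *schedule* is a measurable function $q:I\to[0,1]$, defined up to null sets. It gives the probability that a consumer above $v^\star$ receives a discount. Each schedule determines a continuous, nonincreasing discounted price and a cutoff:
$$P(y):=\underline\Delta^{-1}\Big(\Delta(v^\star)-\int_{v^\star}^y q(z)s(z)f(z)\,dz\Big),\qquad \kappa:=P(\overline v).\tag{1}$$

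**Definition 2.** The *discount rule* $p_q$ treats both groups as follows.

1. If $v<\kappa$, the price is drawn from the density $(1-q)sf/\Delta(\kappa)$ on $I$, and the consumer does not buy.
2. If $\kappa\le v\le v^\star$, the price is $v$.
3. If $v>v^\star$, the price is $P(v)$ with probability $q(v)$, and $v$ otherwise.

Every discount rule is compliant. The discounts offset the buyers below $v^\star$, while the rejected offers offset those who pay their values above $v^\star$.

For a nonzero schedule, the marginal profit from drawing more of the offset from value $y\in I$ is
$$\tau(y):=\frac{\kappa-c}{|s(\kappa)|}-\frac{y-\kappa}{s(y)}+\int_y^{\overline v}\big(P(z)-\kappa\big)\frac{s'(z)}{s(z)^2}\,dz.\tag{2}$$
The first term is the margin earned on newly served consumers. The second is the cost of charging $\kappa$ to value $y$. The third is the saving from reassigning the discounted prices in decreasing order.

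**Lemma 2.** *Suppose $c<v^\star$. There is a unique nonzero schedule $q^\star$ such that, with $\tau$ computed from it,*
$$q^\star=1\ \text{ a.e. on }\{\tau>0\},\qquad q^\star=0\ \text{ a.e. on }\{\tau<0\}.\tag{3}$$
*Its cutoff satisfies $\max\{c,\underline v\}<\kappa<v^\star$.*

In the rest of the main text, $P$, $\kappa$ and $\tau$ refer to $q^\star$, and $p^\star:=p_{q^\star}$.

**Theorem 1 (Optimal Compliant Pricing).** *Suppose $c<v^\star$.*

*(i) The rule $p^\star$ maximizes profit among compliant rules.*

*(ii) Every profit-maximizing compliant rule excludes almost all consumers with $v<\kappa$. For almost every $v>\kappa$, it has the same conditional price distribution as $p^\star$.*

The discounted price falls with value because higher values have a larger $s$, so fewer of them are needed to offset a given low-value buyer. The seller wants its deepest discounts to reach as few consumers as possible.

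**A Closed Form.** For $y\in I$, let $T(y):=y-s(y)/s'(y)$, the point at which the tangent to $s$ at $y$ crosses zero. Let $\hat T:=\min\{T,v^\star\}$. Call the market *regular* if $\hat T$ is nonincreasing and $\Delta(\hat T(y))-\Delta(y)$ is quasi-concave on $\{y\in I:T(y)>\underline v\}$.

Exponential values, as in Strack and Yang's insurance example, are regular for all means and population shares (Appendix A.3).

**Proposition 1.** *Suppose $c<v^\star$ and the market is regular. There are cutoffs $v^\star<y_1\le y_2\le\overline v$ such that*
$$P(y)=\begin{cases}\hat T(y),& v^\star<y<y_1,\\ \underline\Delta^{-1}\big(\Delta(P(y_1))-\Delta(y_1)+\Delta(y)\big),& y_1\le y\le y_2,\\ \kappa,& y>y_2.\end{cases}$$
*Thus $q^\star=1$ on $(y_1,y_2)$ and $q^\star=0$ above $y_2$. Each cutoff below $\overline v$ solves $\tau(y_i)=0$.*

*If $\eta$ is convex on $I$, regularity is automatic and $q^\star(y)=\mathbf 1\{y>y_1\}$.*

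**An Example with Uniform Values.** Let $c=0$ and $\alpha=1/2$. For $\varepsilon\in(0,1]$, let
$$f_h(v)=1+\varepsilon(2v-1),\qquad f_l(v)=1-\varepsilon(2v-1),\qquad v\in(0,1).$$
Let $\beta\approx0.4105$ solve $1/\beta=2+\operatorname{artanh}\beta$. For every $\varepsilon$,
$$\kappa=\frac{1-\beta}{2}\approx0.295,\qquad y_1=\frac{1+\sqrt{1-\beta^2}}{2}\approx0.956,\qquad \Pi(p^\star)=\frac{1+1/\beta}{8}\approx0.430.$$
Consumers between $0.295$ and $0.956$ pay their values. At $0.956$ the price drops to $0.5$, and it then falls to $0.295$ at the top of the market. Total gains from trade are $0.5$.

## 4 Welfare Implications

### 4.1 Who Keeps Surplus and Who Is Excluded

**Proposition 2.** *If $c\ge v^\star$, a compliant rule extracts all gains from trade. If $c<v^\star$, every profit-maximizing compliant rule $p$ satisfies*
$$CS(h;p)>CS(l;p)>0\qquad\text{and}\qquad WL(l;p)>WL(h;p)>0.$$

All surplus goes to values at which group $h$ is overrepresented, and all exclusion falls on values at which group $l$ is overrepresented. If $l$ is the poorer group, the richer group therefore gains more from the two bans, whatever the population shares.

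The two bans also bind in more markets. Strack and Yang show that the impact ban alone permits full extraction whenever $F_l(c)\ge\Delta(v^\star)$. For costs in the nonempty interval $[F_l^{-1}(\Delta(v^\star)),v^\star)$, each ban is costless on its own, but the pair is costly.

### 4.2 Profit Loss When the Groups Are Similar

For $\varepsilon\in(0,1]$, let $\theta_\varepsilon$ equal $\theta$ with probability $\varepsilon$, and otherwise be redrawn independently from the population shares.

**Proposition 3.** *Suppose $\theta_\varepsilon$ is protected in place of $\theta$.*

*(i) Under the impact ban alone, optimal profit is within $\varepsilon\alpha\,(\mathbb E[v\mid\theta=h]-\mathbb E[v\mid\theta=l])$ of total gains from trade.*

*(ii) Under both bans, the feasible joint distributions of $(v,p)$ do not depend on $\varepsilon$. In particular, if $c<v^\star$, optimal profit falls short of total gains from trade by the same positive amount for every $\varepsilon$.*

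Noise reduces the disparity that each low-value consumer creates. It reduces the offset that each high-value consumer supplies by the same factor, so the seller needs the same number of discounts. In the uniform example, the impact ban alone costs at most $\varepsilon/6$, while both bans cost about $0.070$ for every $\varepsilon>0$.

This conclusion depends on exact parity. With a fixed tolerance, perfect price discrimination would pass for small enough $\varepsilon$.

## 5 Extensions

Now let $\theta$ take finitely many values, with propensities $\eta_j(v):=\mathbb P[\theta=j\mid v]$. Definition 1 is unchanged, and we drop the likelihood ratio assumption. For a blind rule, $\mathbb P[\theta=j\mid p]=\mathbb E[\eta_j(v)\mid p]$. Such a rule is therefore compliant if and only if
$$\mathbb E[g(v)\mid p]=\mathbb E[g(v)]\quad\text{for all }g\in\operatorname{span}\{\eta_j\}.\tag{4}$$

With an infinite, boundedly complete family of group distributions, Basu's (1955) theorem would force prices to be independent of values. We measure how close finitely many groups come to this limit. Let $R(x):=(x-c)(1-F(x))$.

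**Assumption 1.** The support $[\underline v,\overline v]$ is bounded, and $f$ is continuous and strictly positive on it. The function $R$ has a unique maximizer $p^\circ$ on $\mathbb R_+$, and $\underline v<p^\circ<\overline v$.

Write $\Pi^\circ:=R(p^\circ)>0$ for the uniform-pricing profit.

### 5.1 Intersecting Characteristics

Fix a continuously differentiable index $\eta$ with $\eta'>0$ on $[\underline v,\overline v]$. Let $\theta=(\theta_1,\dots,\theta_m)$ consist of binary characteristics that are independent given $v$, with
$$\mathbb P[\theta_i=h\mid v]=a_i+b_i\,\eta(v),\qquad b_i\ne0.$$
The coefficients $b_i$ may be arbitrarily small. Let $\Pi_m$ be the supremum of profit over rules that are compliant with respect to the whole vector $\theta$.

**Theorem 2 (Intersecting Characteristics).** *Under Assumption 1, $\Pi_m$ does not depend on the coefficients $(a_i,b_i)$, and*
$$\lim_{m\to\infty}m\,(\Pi_m-\Pi^\circ)=\pi\,\big(1-F(p^\circ)\big)\,\frac{\sqrt{(\eta(p^\circ)-\eta(\underline v))(\eta(\overline v)-\eta(p^\circ))}}{\eta'(p^\circ)}.$$
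*Moreover, any sequence of compliant rules $p_m$ with $\Pi(p_m)\ge\Pi^\circ$ converges in probability to $p^\circ$.*

It matters that the intersections are protected. For a blind rule, parity in each $\theta_i$ separately is the single constraint $\mathbb E[\eta(v)\mid p]=\mathbb E[\eta(v)]$.

In the uniform example, protecting $m$ characteristics separately leaves profit at about $0.430$. Protecting them jointly reduces it to $1/4+\pi/(4m)+o(1/m)$.

### 5.2 Arbitrary Characteristics

The next result places no restriction on how the groups are related to values.

**Theorem 3 (Arbitrary Characteristics).** *Suppose Assumption 1 holds, $f$ is continuously differentiable near $p^\circ$, and $R''(p^\circ)<0$. There are constants $C_1,C_2>0$, depending only on $F$ and $c$, such that for every $k\ge1$:*

*(i) For every characteristic with at most $k$ groups, some compliant rule with two prices earns at least $\Pi^\circ+C_1/k^2$.*

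*(ii) For some characteristic with at most $k$ groups, every compliant rule earns at most $\Pi^\circ+C_2/k^2$.*

Under these assumptions, no finite list of protected groups eliminates the gain from personalization.

## 6 A Proof Sketch for the Theorems

By Lemma 1, for any bounded measurable $\lambda$, a compliant rule earns $\mathbb E[H(v,p)]$, where
$$H(v,x):=(x-c)\mathbf 1\{v\ge x\}+\lambda(x)s(v).\tag{5}$$
For Theorem 1, we first optimize over discount rules, which gives (3). From the solution we construct a multiplier $\lambda$ that is positive and decreasing up to $v^\star$ and zero afterwards. We then show that $p^\star$ maximizes $H$ consumer by consumer. The exact sets of maximizers give uniqueness.

In Theorem 2, condition (4) fixes $m$ moments of $\eta(v)$ at every price. Polynomials lying above the step $\mathbf 1\{v\ge x\}$ then bound demand. The seller attains this bound asymptotically by concentrating each segment, near $p^\circ$, on a randomly shifted grid.

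For Theorem 3, the seller halves every group at once using at most $k$ cuts near $p^\circ$. For the converse, the groups are value brackets that are narrowest near $p^\circ$.

## 7 Conclusion

In the two-group model, whenever cost is below $v^\star$, a seller subject to both bans excludes low-value consumers and gives discounts to high-value ones. The outcome favors the high-value group and is unaffected by noise in group membership. Many weakly correlated characteristics, protected jointly, can remove nearly all gains from personalization.

Three questions remain open here. Outside regular markets, we characterize the optimal schedule by (3) but give no closed form. The constants in Theorem 3 do not match. Finally, we have treated only exact parity.

## Appendix

### A.1 Proofs of the Main Results

**Proof of Lemma 1.** For a blind rule and a Borel set $B$,
$$\mathbb P[p\in B\mid h]-\mathbb P[p\in B\mid l]=\int\mathbb P[p\in B\mid v]\,(f_h-f_l)\,dv=\mathbb E[s(v)\mathbf 1\{p\in B\}].\qquad\blacksquare$$

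**Proof of Lemma 2 and Theorem 1.** Let $w:=1/s$ on $I$, so that $|w'|=s'/s^2$ and
$$w(y)=w(\overline v)+\int_y^{\overline v}|w'|.\tag{A.1}$$
Define
$$\phi(x):=\frac{x-c}{|s(x)|}\quad(x<v^\star),\qquad X(n):=\underline\Delta^{-1}(\Delta(v^\star)-n),\qquad N(y):=\int_{v^\star}^y qsf.$$
Then $P=X\circ N$.

*Step 1: Discount rules are compliant.* The function $N$ is the continuous distribution function of the measure $qsf\,dy$. It therefore carries that measure to Lebesgue measure on $[0,N(\overline v)]$, which $X$ in turn carries to $|s|f\,dx$ on $[\kappa,v^\star]$. So in $\mathbb E[s(v)\mathbf 1\{p_q\in B\}]$, the discounted consumers cancel those in $[\kappa,v^\star]$.

The undiscounted consumers in $I$ contribute the density $(1-q)sf$, whose mass is $\Delta(v^\star)-N(\overline v)=\Delta(\kappa)$. Since $\int_{\underline v}^\kappa sf=-\Delta(\kappa)$, the excluded consumers cancel this contribution. Lemma 1 gives compliance. Profit is
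$$\Pi(p_q)=\int_\kappa^{\overline v}(v-c)f\,dv-\int_I(y-P(y))\,qf\,dy.\tag{A.2}$$

*Step 2: A nonzero schedule satisfying (3) exists.* The schedules form a weak* sequentially compact subset of $L^\infty(I)$. Along a convergent sequence, $N$ and $P$ converge pointwise, including at $\overline v$. Since $P$ is bounded and $yf(y)$ is integrable, (A.2) converges too. Hence some schedule $q$ maximizes (A.2).

Changing variables gives $\int_\kappa^{v^\star}(v-c)f=\int_0^{N(\overline v)}\phi(X(n))\,dn$. Because $c<v^\star$, we have $\phi(X(n))\to\infty$ as $n\to0$. Consider replacing the zero schedule by $\varepsilon\mathbf 1_J$, where $J\subset I$ is a compact interval. This raises the first term of (A.2) by an amount whose ratio to $\varepsilon$ diverges as $\varepsilon\to0$, at a cost of $O(\varepsilon)$. So $q\ne0$.

Let $A(n):=\int_0^nX$. By (A.1) and Tonelli's theorem,
$$\int_IPqf=\int_Iw\,d(A\circ N)=w(\overline v)A(N(\overline v))+\int_IA(N(z))|w'(z)|\,dz.$$
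For another schedule $\tilde q$, put $\Xi(y):=\int_{v^\star}^y(\tilde q-q)sf$. The one-sided derivative of (A.2) in the direction $\tilde q-q$ is
$$\big(\phi(\kappa)+\kappa w(\overline v)\big)\Xi(\overline v)-\int_Iy\,w\,d\Xi+\int_IP\,\Xi\,|w'|\,dz=\int_I\tau\,(\tilde q-q)\,sf\,dy.$$
The equality uses Fubini's theorem and (A.1). Both the differentiation and the interchange are justified by $0\le X\le v^\star$ and
$$\int_I\Big(\int_{v^\star}^zsf\Big)|w'(z)|\,dz\le\int_Iwsf\le1.$$
The derivative is nonpositive for every $\tilde q$, which gives (3).

*Step 3: The multiplier.* From now on, let $q$ be any nonzero schedule satisfying (3). Set $\lambda(x):=0$ for $x>v^\star$, and for $0\le x\le v^\star$ set
$$\lambda(x):=\phi(\kappa)+w(\overline v)(\kappa-x)-\int_I(x-P(z))^+|w'(z)|\,dz.$$
On $[0,v^\star)$ this function is finite and strictly decreasing, with $\lambda(\kappa)=\phi(\kappa)$. By monotone convergence, $\lambda(v^\star)$ is its left limit, which could so far be $-\infty$.

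Using (A.1) and $x-(x-P)^+=P-(P-x)^+$, we obtain for $y\in I$ and $x\le v^\star$
$$\lambda(x)-(y-x)w(y)=\tau(y)-\int_y^{\overline v}(P-x)^+|w'|-\int_{v^\star}^y(x-P)^+|w'|.$$
Since $P$ is continuous and nonincreasing, and $|w'|>0$,
$$\lambda(x)-(y-x)w(y)\le\tau(y),\quad\text{with equality if and only if }x=P(y).\tag{A.3}$$

We claim that $\lambda(v^\star)>0$. Let $\hat y$ be the largest point of $[v^\star,\overline v)$ with $P(\hat y)=v^\star$. The schedule is positive on a non-null subset of every right neighborhood of $\hat y$. By (3), there are points $z_n\downarrow\hat y$ with $\tau(z_n)\ge0$. Then (A.3) gives
$$\lambda(P(z_n))\ge\frac{z_n-v^\star}{s(z_n)}.$$
The right side has a positive limit, equal to $1/s'(v^\star)$ if $\hat y=v^\star$. This proves the claim. Thus $\lambda$ is bounded, and it is positive on $[0,v^\star]$. In particular $\phi(\kappa)>0$, so $\kappa>c$.

Next we show that
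$$q\text{ is not a.e. equal to }1\text{ on any interval }(v^\star,v^\star+\varepsilon).\tag{A.4}$$
Otherwise $\Delta(P(z))=\Delta(z)$ on such an interval. As $v\to v^\star$,
$$\Delta(v^\star)-\Delta(v)\sim\tfrac12s'(v^\star)f(v^\star)(v-v^\star)^2,$$
so $v^\star-P(z)\sim z-v^\star$. Also $|w'(z)|\sim1/\big(s'(v^\star)(z-v^\star)^2\big)$. The integral defining $\lambda(v^\star)$ would then diverge, contradicting the claim.

By (A.4), $N(\overline v)<\Delta(v^\star)$, so $\kappa>\underline v$. Finally, $\kappa<v^\star$ because $q\ne0$.

*Step 4: Optimality.* We find the maximizers of $H(v,\cdot)$ in (5).

First let $v<v^\star$. On $[0,v]$, the function $H(v,x)=x-c-\lambda(x)|s(v)|$ is strictly increasing. Its maximum there is $v-c-\lambda(v)|s(v)|$, which is strictly increasing in $v$ and vanishes at $v=\kappa$. On $(v,v^\star]$ we have $H<0$, and on $(v^\star,\infty)$ we have $H=0$. So the set of maximizers is $(v^\star,\infty)$ if $v<\kappa$, and $\{v\}$ if $\kappa<v<v^\star$.

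Now let $y\in I$. On $(v^\star,\infty)$, the unique maximizer is $y$, with value $y-c$. On $[0,v^\star]$,
$$H(y,x)=y-c+s(y)\big[\lambda(x)-(y-x)w(y)\big].$$
By (A.3), the unique maximizer there is $P(y)$, with value $y-c+s(y)\tau(y)$.

By (3), the rule $p_q$ therefore maximizes $H(v,\cdot)$ almost surely. For any compliant $p$,
$$\Pi(p)=\mathbb E[H(v,p)]\le\mathbb E[H(v,p_q)]=\Pi(p_q).$$

*Step 5: Uniqueness.* An optimal compliant rule must also maximize $H(v,\cdot)$ almost surely. It therefore offers prices above $v^\star$ to values below $\kappa$, and charges $v$ on $(\kappa,v^\star)$. To a value $y\in I$, it charges $P(y)$ with some probability $\tilde q(y)$, and $y$ otherwise.

For every Borel $B\subseteq[\kappa,v^\star]$, Lemma 1 gives
$$\int_{\{P\in B\}}\tilde q\,sf=\int_B|s|f.$$
Take $B=(P(y),v^\star]$ and $B=[P(y),v^\star]$. The right side equals $N(y)$ in both cases. Within $I$,
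$$\{P>P(y)\}\subseteq(v^\star,y)\subseteq\{P\ge P(y)\}.$$
Hence $\int_{v^\star}^y\tilde qsf=N(y)$ for all $y$, and $\tilde q=q$ almost everywhere. This proves Theorem 1(ii).

Any other nonzero solution of (3) also yields an optimal rule, by Steps 3 and 4. It therefore equals $q$, which completes the proof of Lemma 2. $\blacksquare$

**Proof of Proposition 1.** Differentiating (2) gives
$$\tau'(y)=|w'(y)|\,\big(T(y)-P(y)\big).\tag{A.5}$$

Let $(a,b)$ be a component of $\{\tau<0\}$ with $a>v^\star$. By (3), $P=P(a)$ on it. Since $\tau(a)=0$, some $z\in(a,b)$ has $\tau'(z)<0$, that is, $T(z)<P(a)\le v^\star$. Because $\hat T$ is nonincreasing, $\tau$ decreases on $[z,b)$, which forces $b=\overline v$. Thus $\{\tau\ge0\}$ is an interval. Its endpoints satisfy $y_0<y_2$ because $q^\star\ne0$.

Now let $(a,b)$ be a component of $\{\tau>0\}$. By (A.4), $a>v^\star$. We show that $b=y_2$, which is clear if $b=\overline v$. Otherwise $\tau(a)=\tau(b)=0$, so there are $z_1<z_2$ in $(a,b)$ with $T(z_1)>P(z_1)$ and $T(z_2)<P(z_2)$. Since $q^\star=1$ on $(a,b)$, we also have $P(z_1)<v^\star$. Put
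$$D(y):=\Delta(P(y))-\Delta(y)=\int_{v^\star}^y(1-q^\star)sf,\qquad \hat D(y):=\Delta(\hat T(y))-\Delta(y).$$
The function $D$ is nondecreasing, and it is constant on $(a,b)$.

Suppose that $T(y)\ge P(y)$ for some $y>z_2$. Then $T>\underline v$ at $z_1$, $z_2$ and $y$, and
$$\hat D(z_1)>D(z_2)>\hat D(z_2),\qquad \hat D(y)\ge D(y)\ge D(z_2)>\hat D(z_2).$$
This contradicts quasi-concavity. So $\tau$ strictly decreases beyond $z_2$, and $b=y_2$.

It follows that $\{\tau>0\}=(y_1,y_2)$ for some $y_1>v^\star$, where $y_1=y_2$ if this set is empty. On $(y_0,y_1)$ we have $\tau=0$, so $P=T=\hat T$ by (A.5). If $y_0>v^\star$, then $P=v^\star$ on $(v^\star,y_0]$ and $\tau'(y_0)\ge0$. Hence $T(y_0)\ge v^\star$, and $\hat T=v^\star=P$ on $(v^\star,y_0]$. The other two formulas follow from (1) and (3), and the cutoff equations follow from the continuity of $\tau$.

If $\eta$ is convex on $I$, then $s(y)\le s'(y)(y-v^\star)$, so $\hat T=v^\star$ and the market is regular. By (A.5), $\tau$ is nondecreasing, so $y_2=\overline v$. Since $P=v^\star$ below $y_1$, we have $q^\star=0$ there. $\blacksquare$

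**Proof of Proposition 2.** The case $c\ge\overline v$ is trivial. If $v^\star\le c<\overline v$, charge $v$ to every consumer with $v>c$. Offer everyone else a price drawn from the density $sf/\Delta(c)$ on $(c,\overline v)$. This rule extracts all gains from trade. It is compliant by Lemma 1, because $\int_{\underline v}^csf=-\Delta(c)$.

If $c<v^\star$, Theorem 1 gives
$$CS(\theta;p)=\int_Iq^\star(y)(y-P(y))f_\theta(y)\,dy,\qquad WL(\theta;p)=\int_{\max\{c,\underline v\}}^\kappa(v-c)f_\theta(v)\,dv.$$
Both are positive by Lemma 2. The comparisons follow from $f_h>f_l$ on $I$ and $f_l>f_h$ below $v^\star$. $\blacksquare$

**Proof of Proposition 3.** The groups defined by $\theta_\varepsilon$ have the original shares and distributions $F^\varepsilon_j=\varepsilon F_j+(1-\varepsilon)F$, for $j\in\{l,h\}$. Thus $f$ is unchanged and $s$ becomes $\varepsilon s$. Lemma 1 and Proposition 2 give (ii).

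For (i), use Strack and Yang's assortative rule, which charges $\max\{c,(F_l^\varepsilon)^{-1}(F^\varepsilon_j(v))\}$ in group $j$. It is non-discriminatory and earns $\mathbb E[(v-c)^+\mid\theta_\varepsilon=l]$. Its shortfall from total gains from trade is
$$\varepsilon\alpha\int_c^\infty\Delta\le\varepsilon\alpha\,\big(\mathbb E[v\mid \theta=h]-\mathbb E[v\mid\theta= l]\big).\qquad\blacksquare$$

### A.2 Proofs for the Extensions

**Proof of Theorem 2.** By inclusion–exclusion, the propensities of the $2^m$ groups have the same span as the products $\prod_{i\in S}(a_i+b_i\eta)$, for $S\subseteq\{1,\dots,m\}$. Each product has degree exactly $|S|$ in $\eta$. The span is therefore the space $\mathcal P_m$ of polynomials in $\eta$ of degree at most $m$. By (4), $\Pi_m$ does not depend on $(a_i,b_i)$.

Define an increasing change of variable $t:[\underline v,\overline v]\to[0,\pi]$ by
$$-\cos t(v)=2\,\frac{\eta(v)-\eta(\underline v)}{\eta(\overline v)-\eta(\underline v)}-1.$$
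Then $\mathcal P_m=\operatorname{span}\{\cos jt:0\le j\le m\}$. The variable $-\cos t$ has a density bounded away from zero on $[-1,1]$. The variable $t$ has the continuous density
$$\rho(t(v))=f(v)\,\frac{\sqrt{(\eta(v)-\eta(\underline v))(\eta(\overline v)-\eta(v))}}{\eta'(v)}.$$
Let $G(x):=\pi(x-c)^+\rho(t(x))$ on $[\underline v,\overline v]$, and $G:=0$ elsewhere. This function is continuous and bounded. Since $(p^\circ-c)f(p^\circ)=1-F(p^\circ)$, the claimed limit is $G(p^\circ)$.

*Upper bound.* Let $\psi$ be the $2\pi$-periodic function equal to $t/(2\pi)-1/2$ on $(0,2\pi)$. Let
$$K_m(t):=\sum_{|j|\le m}\Big(1-\frac{|j|}{m+1}\Big)e^{ijt}$$
be the Fejér kernel. Vaaler (1985, Theorem 18) provides a real trigonometric polynomial $\psi_m$, of degree at most $m$ and with zero constant term, such that $|\psi-\psi_m|\le K_m/(2m+2)$ outside $2\pi\mathbb Z$.

The function $E_m:=\psi_m-\psi+K_m/(2m+2)$ therefore satisfies
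$$0\le E_m\le\frac{K_m}{m+1},\qquad\int_{-\pi}^\pi E_m=\frac{\pi}{m+1}.$$
Hence $(m+1)E_m/\pi$ is an approximate identity on the circle.

Fix $t_0\in[0,\pi)$. For $t\in[0,\pi]$ with $t\ne t_0$,
$$\mathbf 1\{t\ge t_0\}=1-t_0/\pi+\psi(t_0-t)+\psi(t_0+t).$$
Replace $\psi$ on the right by $\psi_m+K_m/(2m+2)$, and call the result $S$. It is even in $t$, so $S\in\mathcal P_m$. It majorizes $\mathbf 1\{t\ge t_0\}$ on $[0,\pi]$, including at $t_0$ by continuity. Moreover, uniformly in $t_0$,
$$\int_0^\pi\big(S-\mathbf 1\{t\ge t_0\}\big)\rho\,dt=\int_{-\pi}^\pi E_m(t_0-t)\rho(|t|)\,dt=\frac{\pi\rho(t_0)+o(1)}{m}.$$

By (4), at almost every offered price $x\in[\underline v,\overline v)$, conditional demand is at most $1-F(x)+(\pi\rho(t(x))+o(1))/m$. Prices outside this interval earn $R(x)$, and prices below cost earn at most zero. Uniformly over compliant rules, therefore,
$$\Pi(p)\le\mathbb E\big[R(p)^++G(p)/m\big]+o(1/m).\tag{A.6}$$
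Outside any neighborhood of $p^\circ$, the function $R^+$ is bounded away from $\Pi^\circ$. Thus $\limsup m(\Pi_m-\Pi^\circ)\le G(p^\circ)$.

If $\Pi(p_m)\ge\Pi^\circ$, then (A.6) also gives $\mathbb E[\Pi^\circ-R(p_m)^+]\to0$. Hence $p_m\to p^\circ$ in probability.

*Lower bound.* Fix $\varepsilon\in(0,1/2)$ and let $t^\circ:=t(p^\circ)$. Choose a smooth function $\chi$, compactly supported in $(0,\pi)$, such that $0\le\chi\le(1-\varepsilon)\rho$ and $\chi=(1-2\varepsilon)\rho(t^\circ)$ near $t^\circ$.

Put $\omega:=(1+\varepsilon)m$ and $d:=2\pi/\omega$. For $\xi$ uniform on $[t^\circ,t^\circ+d)$, define the signed measure
$$\nu_\xi:=d\sum_{n\in\mathbb Z}\chi(\xi+nd)\,\delta_{\xi+nd}-\chi(t)\,dt.$$
Its average over $\xi$ is zero. All estimates below are uniform in $\xi$.

For $|j|\le m$ and $n\ne0$, we have $|j+n\omega|\ge\varepsilon m|n|$. Poisson summation and five integrations by parts give
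$$\Big|\int e^{ijt}\,d\nu_\xi\Big|\le\sum_{n\ne0}\Big|\int\chi(t)e^{i(j+n\omega)t}\,dt\Big|=O(m^{-5}).$$
The cosine coefficients of any $Q\in\mathcal P_m$ are at most $2\|Q\|_\infty$ in absolute value. Hence $|\int Q\,d\nu_\xi|\le O(m^{-4})\|Q\|_\infty$.

We now correct these small moment errors. Let $e_\xi\in\mathcal P_m$ be the unique element satisfying
$$\int Q\,e_\xi\,\rho\,dt=\int Q\,d\nu_\xi\quad\text{for all }Q\in\mathcal P_m.$$
It is linear in $\nu_\xi$, so it also averages to zero.

The Legendre expansion and the Cauchy–Schwarz inequality give $\|Q\|_\infty\le(m+1)\|Q\|_{L^2[-1,1]}$ for algebraic polynomials of degree at most $m$. Since the density of $-\cos t$ is bounded below,
$$\|e_\xi\|_\infty^2\le O(m^2)\int e_\xi^2\,\rho\,dt=O(m^2)\int e_\xi\,d\nu_\xi\le O(m^{-2})\|e_\xi\|_\infty.$$
Thus $\|e_\xi\|_\infty=O(m^{-2})$.

For large $m$, the measure $\sigma_\xi:=(1-e_\xi)\rho\,dt+\nu_\xi$ is nonnegative, because $\chi\le(1-\varepsilon)\rho$. It agrees with $\rho\,dt$ on $\mathcal P_m$, so it is a probability measure. Its average over $\xi$ is $\rho\,dt$.

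Consider the joint law in which $t$ has distribution $\sigma_\xi$ given $\xi$. The seller draws $\xi$ from its conditional law given $t(v)$, and charges the price $x_\xi$ defined by $t(x_\xi)=\xi$. This rule is blind and satisfies (4).

By the trapezoid rule, $\nu_\xi([\xi,\pi])=\tfrac d2\chi(\xi)+O(d^2)$. Also $R(x_\xi)=\Pi^\circ+o(1/m)$, since $x_\xi-p^\circ=O(1/m)$ and $R'(p^\circ)=0$. Profit in segment $\xi$ is therefore
$$R(x_\xi)+(x_\xi-c)\frac{d\,\chi(\xi)}2+O(m^{-2})=\Pi^\circ+\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac{G(p^\circ)}m+o(1/m).$$
Let $m\to\infty$, and then let $\varepsilon\to0$. $\blacksquare$

**Proof of Theorem 3.** By assumption, there are positive constants such that, on $[\underline v,\overline v]$, we have $\underline f\le f\le\overline f$ and
$$\gamma_1(x-p^\circ)^2\le\Pi^\circ-R(x)\le\gamma_2(x-p^\circ)^2.$$

*(i)* Let $\zeta:=\zeta_0/k$ and $W:=[p^\circ-\zeta,p^\circ+\zeta]$. Choose $\zeta_0>0$ small enough that, for every $k$, the interval $W$ lies in the support and $x-c\ge(p^\circ-c)/2$ on $W$.

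The Hobby–Rice (1965) theorem states that, for any $k$ integrable real functions on an interval, some $\pm1$-valued step function with at most $k$ sign changes is orthogonal to all of them. Apply it to the functions $\eta_jf$ on $W$. Extend the resulting function $g$ by zero outside $W$. Since $\sum_j\eta_j=1$, we also have $\int gf=0$.

Replacing $g$ by $-g$ if necessary, there is an interval $(a,b)\subseteq W$ on which $g=1$, with $b-a\ge2\zeta/(k+1)\ge\zeta/k$. Charge $a$ with probability $(1+g(v))/2$, and charge $b$ otherwise. This rule is blind. It offers each price to half of every group, so it is compliant.

Let $\Gamma(x):=\int_x^{\overline v}gf$. Then $|\Gamma|\le2\zeta\overline f$ and $\Gamma(a)-\Gamma(b)\ge\underline f\zeta/k$. Profit equals
$$\frac{R(a)+R(b)}2+\frac{(a-c)\big(\Gamma(a)-\Gamma(b)\big)-(b-a)\Gamma(b)}2,$$
which is at least
$$\Pi^\circ+\frac1{k^2}\left[\frac{(p^\circ-c)\underline f\,\zeta_0}4-(\gamma_2+2\overline f)\zeta_0^2\right].$$
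The bracket is positive for small $\zeta_0$. It depends neither on $k$ nor on the characteristic.

*(ii)* Let $\theta$ record which bracket of a partition $\underline v=x_0<\dots<x_n=\overline v$ contains $v$. By (4), conditional demand at a price in $[x_i,x_{i+1}]$ is at most $1-F(x_i)$. Conditional profit is then at most $\max\{0,R(x_i)+x_{i+1}-x_i\}$. Prices outside the support earn at most $\Pi^\circ$. Every compliant rule thus earns at most $\Pi^\circ+\varepsilon^2$, provided that
$$x_{i+1}-x_i\le\varepsilon^2+\gamma_1(x_i-p^\circ)^2\quad\text{for all }i.$$

To construct such a partition, let $\varepsilon\in(0,1]$. Cover the part of the support with $|x-p^\circ|\le\varepsilon$ by at most $\lceil2/\varepsilon\rceil$ brackets of length at most $\varepsilon^2$. For $j\ge0$, cover each of the two intervals with $2^j\varepsilon\le|x-p^\circ|\le2^{j+1}\varepsilon$ by at most $\lceil2^{-j}/(\gamma_1\varepsilon)\rceil$ brackets of length at most $\gamma_14^j\varepsilon^2$.

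Only $O(\log(2/\varepsilon))$ of these intervals meet the support. The total number of brackets is therefore at most $C_0/\varepsilon$, for some constant $C_0$. For $k\ge C_0$, take $\varepsilon=C_0/k$. Since profit is bounded, enlarging $C_2$ covers the remaining values of $k$. $\blacksquare$

### A.3 The Examples

**Exponential values.** Let the means be $\mu_l<\mu_h$, and put $b:=1/\mu_l-1/\mu_h$. The likelihood ratio is $L(y)=e^{b(y-v^\star)}$, and $s=(L-1)/(1-\alpha+\alpha L)$. Hence
$$T(y)=y-\frac{(L-1)(1-\alpha+\alpha L)}{bL},\qquad T'(y)=-(L-1)\Big(\alpha-\frac{1-\alpha}L\Big).$$
So $T$ starts at $v^\star$, rises while $\alpha L<1-\alpha$, and falls thereafter. Thus $\hat T$ is nonincreasing.

Where $T\ge v^\star$, the function $\hat D(y)=\Delta(v^\star)-\Delta(y)$ is increasing. Where $0<T<v^\star$,
$$\hat D'(y)=s(y)f(y)\left[1-\Big(\alpha-\frac{1-\alpha}{L(y)}\Big)\big(1-L(T(y))\big)\frac{f_l(T(y))}{f_l(y)}\right].$$
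On this interval $T$ is decreasing, so all three factors in the product are positive and increasing. Hence $\hat D'$ changes sign at most once, from positive to negative. The market is therefore regular.

**Uniform values.** Rescaling $s$ affects neither (1) nor the sign of (2), so take $s(v)=v-1/2$. By Proposition 1, $q^\star=\mathbf 1\{y>1/2+z_1\}$ for some $z_1\in(0,1/2)$. Then (1) gives
$$P(1/2+z)=1/2-\sqrt{z^2-z_1^2}\qquad\text{for }z\ge z_1.$$
Write $\kappa=(1-\beta)/2$, so that $z_1=\sqrt{1-\beta^2}/2$. The cutoff equation is
$$0=\tau(y_1)=\frac{1-\beta}\beta-1-\frac\beta{2z_1}+\int_{z_1}^{1/2}\frac{\beta/2-\sqrt{z^2-z_1^2}}{z^2}\,dz=\frac1\beta-2-\operatorname{artanh}\beta.$$
Deadweight loss is $(1-\beta)^2/8$. Consumer surplus is
$$\int_{z_1}^{1/2}\Big(z+\sqrt{z^2-z_1^2}\Big)dz=\frac{\beta^2+\beta-(1-\beta^2)\operatorname{artanh}\beta}8.$$
Subtracting both from $1/2$ and using the cutoff equation gives $\Pi(p^\star)=(1+1/\beta)/8$.
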